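\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\operatorname{starts}}
\newcommand{\E}{\mathbb{E}}

\title{Tracking Any Causal EV Charging Policy to a Fixed Tolerance\\ with a Constant Average Number of Extra Interruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the charging of electric vehicles (EVs) must be interrupted to carry out a policy that was designed for unlimited preemption. The chargers have a common rating and are either on or off. Demands are known on arrival. The rates prescribed by the policy are revealed in real time and add up to a whole number of chargers. We give a deterministic rule that reproduces the total load exactly and keeps the energy error of every vehicle below a fraction $\eps$ of its demand at all times. Beyond the starts forced by increases of the load, it uses $O(\eps^{-2})$ starts per vehicle on average, whatever the fleet size, the demands, the parking times and the time resolution. For large enough fleets, this order is optimal among deterministic rules that observe only the rates prescribed so far. If vehicles park for at most $N$ time units, a second rule achieves absolute tolerance $\eta$ with $O(1+N/\eta)$ extra starts per vehicle on average. This trade-off is also tight. On some instances of the stochastic dynamic program of Shao et al., every causal policy with $K$ starts per vehicle, $1\le K\le N/170$, loses $\Omega(N/K)$ per vehicle in cost plus undelivered energy.
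\end{abstract}

\section{Introduction}
An aggregator that sells demand response must be able to move the load of its fleet at short notice. Most optimization models obtain this flexibility by allowing charging to stop and restart freely. Shao, Harirchi, Dave and Gupta \cite{shao} group EVs into categories and allocate electricity to the categories by stochastic dynamic programming. They then serve the individual vehicles by switching each of them on for a fraction of every time slot. A vehicle can therefore be interrupted once per slot, and a faster grid service means more interruptions. This is a burden on the charging equipment, and the dynamic program does not account for it.

We ask how much preemption a causal policy really needs. Some switching is unavoidable: if the load rises by ten chargers, ten vehicles must start. The remaining switches only redistribute power among vehicles, for instance to keep them balanced against arrivals that have not yet occurred. We show that, for any fixed energy tolerance, a constant number of such switches per vehicle suffices on average, for every policy and on every sample path. We also determine how this number grows as the tolerance shrinks.

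\subsection{Related works}
Earlier work can be grouped by how it treats interruptions.

\subsubsection{Scheduling with Unlimited or No Preemption}
The stochastic models in \cite{shao,xu,yu} place no limit on preemption. The smoothed least-laxity-first algorithm of Chen et al. \cite{sllf} uses continuously adjustable rates. So does the disaggregation method of Mukhi et al. \cite{mukhi}, which applies to a fleet known in advance. At the other extreme, the models in \cite{dahlin,huffelen} forbid interruptions altogether.

\subsubsection{Scheduling with a Bounded Number of Preemptions}
For offline scheduling on identical machines, McNaughton \cite{mcn} and Sahni \cite{sahni} bounded the number of preemptions when all jobs are released together. Alon et al. \cite{alon} determined the value lost by limiting the preemptions of each job. In the online setting, a single processor-sharing queue can be emulated with few preemptions, because later arrivals do not change the order in which the present jobs finish \cite{pg,fh}. Recently, Blue et al. \cite{blue} designed algorithms with few preemptions for total completion time with predicted job sizes. These results concern particular algorithms or objectives.

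\subsubsection{Tracking a Fluid Schedule}
Proportionate-fair scheduling \cite{pfair} and sum-up rounding \cite{sager} follow fractional rates by taking a new decision in each time step. Tracking adversarial rates in this way is known as the cup game. With $n$ jobs and a fixed number of processors, the backlog can be kept at $O(\log n)$ steps \cite{kus}. Demand response corresponds to the variable-processor game of Kuszmaul and Westover \cite{kw}, where the optimal backlog is $\Theta(n)$. Kuszmaul and Narayanan \cite{kn} showed that after $t$ rounds it is $\Theta(t)$ for $t\le\log n$, and $\Theta(t^{1/3}\log^{2/3}(n^3/t+1))$ for $\log n<t\le n^3$. These are the closest results to ours.

The cup game bounds count decision rounds and not switches, and they deteriorate as the fleet grows. We know of no earlier guarantee for arbitrary causal policies in which the accuracy for each vehicle and the number of switches per vehicle are both independent of the fleet size.

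We borrow several ideas. Our first rule is a max-weight rule \cite{te} with infrequently refreshed weights, a device also used for queues with reconfiguration delays \cite{celik}. Its two-sided barrier is in the spirit of Batson, Spielman and Srivastava \cite{bss}. Our second rule maintains a bound on the sum of the $k$ largest lags, as in \cite{kw}. Our first lower bound adapts the variance-increasing filler of \cite{kn}, and our second uses surprise arrivals in the manner of Dertouzos and Mok \cite{dm}.

\subsection{Our Contribution}
Let $n$ be the number of vehicles and let $V$ be the total upward variation of the prescribed load, which we take to be integer valued. Every on/off schedule with this load has at least $V$ starts. Our results are the following.
\begin{enumerate}
\item A deterministic causal rule reproduces the load, keeps every relative energy error below $\eps\le1$, and makes at most $V+2n+512n/\eps^2$ starts (Theorem \ref{thm:main}). It needs the demands on arrival, but neither the deadlines nor the arrival distribution.
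\item Every deterministic rule that observes only the rates prescribed so far needs $\Omega(n/\eps^2)$ starts in the worst case, when $\eps\le1/12$ and $n\ge\eps^{-1/\eps}$. This holds even for a constant load of one charger (Theorem \ref{thm:lower}).
\item If parking times are at most $N$, absolute tolerance $\eta$ is achieved with at most $V+2n+8nN/\eta$ starts (Theorem \ref{thm:window}).
\item Both rules implement any feasible policy of \cite{shao} at unchanged cost, up to the energy tolerance, when prices are common to all vehicles and grid bounds are integers (Corollary \ref{cor:dp}). The second trade-off is optimal for that problem in the worst case, even among randomized policies that know the deadlines and the distribution (Theorem \ref{thm:dp}).
\item Any online algorithm for identical machines, with piecewise constant rates and job sizes known at release, can be simulated at speed $1/(1-\eps)$ with $O(\eps^{-2})$ preemptions per job on average and no job finishing later (Corollary \ref{cor:machines}).
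\end{enumerate}

\subsection{Outline of the Paper}
Section \ref{sec:form} formulates the tracking problem. Section \ref{sec:alg} presents the algorithm and states the two main theorems. Section \ref{sec:prop} establishes the properties of a potential function, and Section \ref{sec:proof} proves the main theorems. Section \ref{sec:window} treats bounded parking times. Section \ref{sec:dp} applies the results to the dynamic program and to machine scheduling, and Section \ref{sec:conc} concludes.

\subsection{Notations}
We write $a_+=\max\{a,0\}$. For a vector $u$ and an index set $S$, we write $u(S)=\sum_{j\in S}u_j$. A piecewise constant function is right-continuous and has finitely many pieces. All rates are zero before time $0$.

\section{Problem Formulation}\label{sec:form}
Time runs over $[0,T)$, and the common charger rating is normalized to $1$. Vehicle $j\in\{1,\dots,n\}$ has demand $p_j>0$ and is present during its window $[a_j,b_j)$. A \emph{schedule} $x$ consists of piecewise constant rates $x_j(t)\in[0,1]$ that vanish outside the windows. It is \emph{on/off} if all rates are $0$ or $1$. Capital letters denote delivered energy, so that $X_j(t)=\int_0^t x_j(s)\,ds$.

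Some policy, about which we assume nothing else, produces a \emph{reference} schedule $x$.

\begin{assumption}\label{asm}
The reference satisfies $X_j(T)\le p_j$ for every $j$, and its load $L(t)=\sum_jx_j(t)$ is an integer for every $t$.
\end{assumption}

An on/off schedule cannot match a load that is not an integer. Section \ref{sec:dp} shows how fractional slot allocations fit this assumption.

\subsection{State of the System and Admissible Rules}
The operator implements an on/off schedule $y$. A present vehicle is \emph{charging} if $y_j(t)=1$ and \emph{waiting} otherwise. Its \emph{lag} is $X_j(t)-Y_j(t)$, which can have either sign.

A \emph{tracking rule} chooses $y(t)$ from the arrivals and departures up to time $t$, the demands of the vehicles that have arrived, and the reference on $[0,t]$. In particular, a tracking rule applied to a causal policy is again a causal policy.

\subsection{Performance Index}
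A \emph{start} is a jump of some $y_j$ from $0$ to $1$, and $\st(y)$ is the total number of starts. Every start of a vehicle after its first follows an interruption. If $y$ has load $L$, then
\[
\st(y)\ \ge\ V(L):=\sum_{t\ge0}\big(L(t)-L(t-)\big)_+ .
\]
We want to keep both the lags and the excess $\st(y)-V(L)$ small.

\subsection{Key Challenges}
A natural rule serves the vehicles with the largest lags and revises its choice at regular intervals. The reference can then concentrate, again and again, on vehicles that have just been passed over. This is how the fleet size enters the cup game bounds. To avoid it, we revise the priority of a vehicle more often as its lag approaches the tolerance. The difficulty is to show that these frequent revisions remain few in total, although the demands may have very different sizes.

\section{Priority Lists with Delayed Updates}\label{sec:alg}
Fix $\eps\in(0,1]$. We give each vehicle a relative lag and a private clock,
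\[
v_j(t)=\frac{X_j(t)-Y_j(t)}{p_j},\qquad
\tau_j(t)=\frac1{p_j}\int_0^t|x_j(s)-y_j(s)|\,ds .
\]
The clock runs only while the two schedules disagree. Define the barrier
\[
f(v)=\frac1{(\eps-v)^2}+\frac1{(\eps+v)^2},\qquad |v|<\eps .
\]
The stay of each vehicle is divided into \emph{phases}, and its priority is frozen during each phase. We call the completion of a phase an \emph{update}.

\begin{algorithm}[ht]
\caption{Tracking with Delayed Updates}\label{alg}
\begin{algorithmic}
\STATE \textbf{Part I: Priorities}
\STATE When vehicle $j$ arrives or completes a phase, begin a new phase and set
\[
q_j=\frac{(4-\tau_j)\,f'(v_j)}{p_j},\qquad \delta_j=\frac1{32f(v_j)} .
\]
\STATE The phase is complete when $\tau_j$ has advanced by $\delta_j$.
\STATE \textbf{Part II: Charging}
\STATE At time $t$, charge the $L(t)$ present vehicles with the largest $q_j$, breaking ties by index.
\end{algorithmic}
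\end{algorithm}

\begin{theorem}\label{thm:main}
If Assumption \ref{asm} holds, then Algorithm \ref{alg} produces an on/off schedule $y$ with load $L$ such that $|X_j(t)-Y_j(t)|<\eps p_j$ for all $j$ and $t$, and
\[
\st(y)\le V(L)+2n+\frac{512\,n}{\eps^2}.
\]
\end{theorem}

One might expect $1/\eps$ pieces per vehicle to suffice. The next theorem shows that they do not, even under a weaker requirement.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/12$ and $n\ge\eps^{-1/\eps}$. Consider $n$ vehicles with demand $1$ and window $[0,n)$, and references that satisfy Assumption \ref{asm} with $L\equiv1$. Suppose that a deterministic tracking rule charges at most one vehicle at a time, and that for every such reference it ensures $Y_j\ge1-\eps$ at the moment when $X_j$ reaches $1$. Then, for some such reference, it makes at least $n/(12000\,\eps^2)$ starts.
\end{theorem}

Both theorems are proved in Section \ref{sec:proof}.

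\section{Properties of the Potential Function}\label{sec:prop}
The potential of vehicle $j$ is $F_j=(4-\tau_j)f(v_j)$. It equals $8/\eps^2$ on arrival. As long as $|v_j|<\eps$, we have $\tau_j\le(X_j+Y_j)/p_j\le2+\eps\le3$, and hence $F_j\ge0$.

\subsection{Decrease over One Phase}
The decreasing factor $4-\tau_j$ pays both for the error caused by a frozen priority and for the next update.

\begin{lemma}\label{lem:phase}
Suppose that a phase of vehicle $j$ begins at time $t_0$ with $|v_j(t_0)|<\eps$. At every time $t$ of the phase, including its end, $|v_j(t)|<\eps$ and
\[
F_j(t)-F_j(t_0)\le q_j\int_{t_0}^t(x_j-y_j)\,ds-\frac{\tau_j(t)-\tau_j(t_0)}{64\,\delta_j}.
\]
\end{lemma}
\begin{proof}
Write $v=v_j(t_0)$, $\tau=\tau_j(t_0)$, $\tilde v=v_j(t)$ and $\sigma=\tau_j(t)-\tau$. Since $f(v)\ge(\eps-|v|)^{-2}$ and $\eps\le1$,
\[
|\tilde v-v|\le\sigma\le\delta_j\le(\eps-|v|)/32 .
\]
Thus $|\tilde v|<\eps$. For $\xi$ between $v$ and $\tilde v$, both ratios $(\eps\pm\xi)/(\eps\pm v)$ lie in $[31/32,33/32]$, so $0.94f(v)\le f(\xi)\le1.07f(v)$. Moreover,
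\[
f''(\xi)=6(\eps-\xi)^{-4}+6(\eps+\xi)^{-4}\le6f(\xi)^2 .
\]
By Taylor's theorem and $0\le4-\tau\le4$,
\begin{align*}
F_j(t)-F_j(t_0)&=(4-\tau)\big(f(\tilde v)-f(v)\big)-\sigma f(\tilde v)\\
&\le(4-\tau)f'(v)(\tilde v-v)+12\,(1.07)^2f(v)^2\sigma^2-0.94f(v)\sigma .
\end{align*}
The first term equals $q_j\int_{t_0}^t(x_j-y_j)\,ds$. Since $f(v)\sigma\le1/32$, the second is at most $0.43f(v)\sigma$. The last two terms therefore sum to at most $-f(v)\sigma/2=-\sigma/(64\delta_j)$.
\end{proof}

\subsection{Total Number of Updates}
The next result does not use the form of the grid constraint, so we state it for general sets of admissible power vectors. In this lemma, rates may exceed $1$ and loads need not be integers.

\begin{lemma}\label{lem:general}
Let $\mathcal Y(t)\subset\mathbb R_+^n$ be compact sets, piecewise constant in $t$, whose members vanish on absent vehicles. Let $x$ be piecewise constant with $x(t)\in\operatorname{conv}\mathcal Y(t)$ and $X_j(T)\le p_j$. Compute priorities by Part I of Algorithm \ref{alg}, and let $y(t)$ maximize $\sum_jq_jy_j$ over $\mathcal Y(t)$, with a fixed rule for ties. Then $|v_j(t)|<\eps$ for all $j$ and $t$, and there are at most $512n/\eps^2$ updates.
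\end{lemma}
\begin{proof}
The bound on $v_j$ follows from Lemma \ref{lem:phase} by induction over the phases. Since $x(t)\in\operatorname{conv}\mathcal Y(t)$, the choice of $y(t)$ gives $\sum_jq_j(t)(x_j(t)-y_j(t))\le0$. Suppose that $U$ updates have occurred by time $t$. Summing Lemma \ref{lem:phase} over all phases, complete or not, of the vehicles that have arrived gives
\[
0\le\sum_jF_j(t)\le\frac{8n}{\eps^2}+\int_0^t\sum_jq_j(x_j-y_j)\,ds-\frac U{64}\le\frac{8n}{\eps^2}-\frac U{64}.
\]
Hence $U\le512n/\eps^2$. In particular, updates cannot accumulate, so $y$ is defined and piecewise constant on all of $[0,T)$.
\end{proof}

\begin{remark}
Lemma \ref{lem:general} covers unequal charger ratings and network constraints. In that generality it bounds the number of times the power vector $y$ changes, apart from the times at which vehicles arrive or depart or $\mathcal Y(t)$ changes. A single such change may involve many vehicles.
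\end{remark}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lower}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\mathcal Y(t)$ be the set of $0/1$ vectors with exactly $L(t)$ ones, all on present vehicles. Its convex hull consists of the vectors in $[0,1]^n$ that vanish on absent vehicles and have sum $L(t)$, so it contains $x(t)$. Part II of the algorithm maximizes $\sum_jq_jy_j$ over $\mathcal Y(t)$. Lemma \ref{lem:general} thus gives the bound on the lags and at most $512n/\eps^2$ updates.

The charging vehicles are the first $L$ entries of an ordered list. We process simultaneous events one at a time, taking the whole list if it is momentarily shorter than $L$. An arrival inserts one entry, a departure deletes one, and an update moves one. Each of these operations brings at most one new vehicle into the first $L$ entries. So does a unit increase of $L$, and a decrease brings none. Adding these contributions proves the theorem. \qed

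\subsection{Proof of Theorem \ref{thm:lower}}
Write $u_j=X_j-Y_j$. We first note that $u_j\le\eps$ at all times. If $u_j>\eps$ while $X_j<1$, the reference could finish vehicle $j$ at rate $1$. The lag would not decrease, and the guarantee would fail. After $X_j$ reaches $1$, the lag cannot increase. We also have $\sum_ju_j\ge0$, since the rule charges at most one vehicle at a time. These two facts imply that at most $n/4$ vehicles have $u_j<-3\eps$ at any time.

\emph{The reference.} Set
\[
\gamma=\Big\lfloor\frac1{144\eps^2}\Big\rfloor^{-1}\in[144\eps^2,\,288\eps^2],\qquad
R=\Big\lfloor\frac{8\eps}\gamma\Big\rfloor+1,\qquad
\Lambda=1+\frac{128\eps^2}{\gamma^2}.
\]
Since $R-1\le1/(18\eps)$, $\Lambda\le\eps^{-2}$ and $16R\le\eps^{-2}$, we have $16R\Lambda^{R-1}\le\eps^{-1/\eps}\le n$.

Call a vehicle \emph{open} if $X_j<1$. We build the reference in rounds, for as long as more than $n/2$ vehicles are open. Put $z_i=-3\eps+i\gamma/2$. At the beginning of a round, let $B_i$ be the set of open vehicles with lag in $[z_i,z_{i+1})$, for $0\le i<R$. These intervals cover $[-3\eps,\eps]$, so the sets $B_i$ contain at least $n/4$ vehicles in total.

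Choose $i$ to maximize $\Lambda^i|B_i|$, and write $B=B_i$, $b=|B|$ and $z=z_i$. Then $b\ge n/(4R\Lambda^{R-1})\ge4$, and
\begin{equation}\label{eq:above}
\sum_{i'>i}|B_{i'}|\le\frac b{\Lambda-1}=\frac{b\gamma^2}{128\eps^2}.
\end{equation}
During the round, the reference serves each member of $B$ at rate $1/b$ for time $b\gamma$. Each receives $\gamma$, and no $X_j$ exceeds $1$ because $1/\gamma$ is an integer. After the last round, the reference finishes the open vehicles one by one. The rule is deterministic, so this procedure defines a fixed reference.

\emph{One round.} Let $\phi(u)=(u+4\eps)_+^2$ and $\Phi=\sum_j\phi(u_j)$, where the term of a vehicle is frozen when it ceases to be open. Initially $\Phi=16\eps^2n$, and always $\Phi\le25\eps^2n$. For the current round, define
\[
\psi(u)=\phi(u)-\phi(z)-\phi'(z)(u-z).
\]
This function is nonnegative, is nonincreasing for $u\le z$, and equals $(u-z)^2$ for $u\ge z$.

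Consider the vehicles that are open when the round begins. Their total lag does not decrease during the round, and $\phi'(z)\ge0$. Hence $\Delta\Phi$ is at least the sum of the changes of $\psi(u_j)$ over these vehicles. There are three cases.
\begin{enumerate}
\item If $u_j<z$, the reference does not serve $j$. Its lag cannot increase, so $\psi(u_j)$ cannot decrease.
\item If $j\in B_{i'}$ with $i'>i$, then $\psi(u_j)$ decreases by at most $16\eps^2$. By \eqref{eq:above}, these decreases total at most $b\gamma^2/8$.
\item If $j\in B$, then $\psi(u_j)$ decreases by at most $\gamma^2/4$. If the rule does not charge $j$ during the round, then $\psi(u_j)$ increases by at least $\gamma^2$.
\end{enumerate}
Thus $\Delta\Phi\ge-3b\gamma^2/8$ in every round. Call a round \emph{quiet} if it contains fewer than $b/4$ starts. In a quiet round, fewer than $b/4+1\le b/2$ vehicles are charged, so
\[
\Delta\Phi\ge\frac b2\gamma^2-\frac b2\cdot\frac{\gamma^2}4-\frac{b\gamma^2}8=\frac{b\gamma^2}4 .
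\]

\emph{All rounds.} Let $b_0$ and $b_1$ be the sums of $b$ over the quiet rounds and over the other rounds. The bounds on $\Phi$ give $\gamma^2(b_0/4-3b_1/8)\le9\eps^2n$. Since $\gamma\ge144\eps^2$, this yields $b_0\le\frac32b_1+n/(4\gamma)$. At least $n/2$ vehicles are finished during the rounds, so $b_0+b_1\ge n/(2\gamma)$. It follows that $b_1\ge n/(10\gamma)$. The number of starts is at least $b_1/4\ge n/(11520\,\eps^2)$. \qed

\section{Tracking with Bounded Parking Times}\label{sec:window}
The vehicles in Theorem \ref{thm:lower} park much longer than they charge. When parking times are bounded, as they are in the menu of \cite{shao}, a different rule has a better dependence on the tolerance. It switches only when some group of vehicles is about to fall too far behind.

\begin{theorem}\label{thm:window}
Suppose that Assumption \ref{asm} holds and that $b_j-a_j\le N$ for all $j$, with $N$ known. For every $\eta>0$, a deterministic tracking rule produces an on/off schedule $y$ with load $L$ such that $|X_j(t)-Y_j(t)|<\eta$ for all $j$ and $t$, and
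\[
\st(y)\le V(L)+2n+\frac{8nN}\eta .
\]
\end{theorem}
\begin{proof}
Put $w=\eta/2$ and cut time into blocks of length $N$. Within a block, the \emph{ledger} is the set of vehicles that have been present in the block so far, and $\nu$ is its current size. Let $u_j$ be the lag accumulated since the block began. The loads of $x$ and $y$ will agree, so the $u_j$ sum to zero over the ledger. We maintain
\begin{equation}\label{eq:inv}
u(S)\le\frac w\nu\,|S|\,(\nu-|S|)\qquad\text{for every subset $S$ of the ledger.}
\end{equation}
Applied to singletons and their complements, this gives $|u_j|<w$. A window meets at most two blocks, so the bound on the lags follows.

Let $\alpha$ be the largest $u_j$ of a waiting vehicle and $\beta$ the smallest $u_j$ of a charging vehicle, with $\alpha=-\infty$ or $\beta=\infty$ if there is none. We pay for switches with the gap $G=(\alpha-\beta)_+$. At the beginning of a block, all $u_j$ are reset to zero, so $G=0$. The rule consists of three steps.

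\emph{Step 1: Arrivals, departures and load changes.} A departing vehicle stays on the ledger, and its departure does not increase $G$. An arriving vehicle joins the ledger with $u_j=0$. This preserves \eqref{eq:inv}, because for $0\le k\le\nu$,
\[
\frac{k(\nu-k)}\nu\le\min\Big\{\frac{k(\nu+1-k)}{\nu+1},\ \frac{(k+1)(\nu-k)}{\nu+1}\Big\}.
\]
We switch the new vehicle on if $\beta<0$ and let it wait otherwise. Neither choice increases $G$.

We then restore the load to $L(t)$, by repeatedly switching on a waiting vehicle with $u_j=\alpha$ or switching off a charging vehicle with $u_j=\beta$. The first operation does not increase $\alpha$ and replaces $\beta$ by $\min\{\alpha,\beta\}$, so it does not increase $G$. The second is symmetric. The number of starts at time $t$ is at most $(L(t)-L(t-))_+$ plus the number of arrivals and departures at $t$. Step 1 therefore makes at most $V(L)+2n$ starts in total.

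\emph{Step 2: Exchanges.} Call $S$ \emph{tight} if \eqref{eq:inv} holds with equality. Call $S$ \emph{exposed} if it contains a waiting vehicle and omits a charging vehicle. Suppose that $S$ is both. Let $C$ be its waiting members, let $D$ be the charging vehicles outside $S$, and put $c=\min\{|C|,|D|\}$. We switch on $c$ members of $C$ and switch off $c$ members of $D$.

We claim that $G$ drops by at least $c\delta$, where $\delta=w/\nu$. Put $z=\delta(\nu-2|S|)$. Let $C'\subseteq S$, and let $D'$ be a subset of the ledger disjoint from $S$. Comparing \eqref{eq:inv} for $S\setminus C'$ and $S\cup D'$ with the equality for $S$ gives
\[
u(C')\ge|C'|\,(z+\delta|C'|),\qquad u(D')\le|D'|\,(z-\delta|D'|).
\]
Thus $u_j>z$ on $S$ and $u_j<z$ outside $S$, so tight sets can be found by sorting. Also, before the exchange, $\alpha\ge z+c\delta$ and $\beta\le z-c\delta$.

If $c=|C|$, then afterwards every waiting vehicle has $u_j<z$, and $\beta$ has not decreased. The new gap is at most $z-\beta\le G-c\delta$. If $c=|D|$, then afterwards every charging vehicle has $u_j>z$, and $\alpha$ has not increased. The new gap is at most $\alpha-z\le G-c\delta$. This proves the claim. We repeat the exchange until no tight set is exposed.

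\emph{Step 3: Holding.} We keep $y$ fixed until an event of Step 1 occurs, the block ends, or an exposed set becomes tight. If $S$ is not exposed, then either all its present members are charging or it contains all $L(t)$ charging vehicles. In both cases $y(S)\ge x(S)$, so $u(S)$ does not increase. Hence \eqref{eq:inv} is preserved. During this step, $G$ grows at rate at most $2$.

It follows that $G$ increases by at most $2N$ in total during a block. If $\bar\nu$ is the final size of the ledger, each start in Step 2 lowers $G$ by at least $w/\bar\nu$. There are thus at most $2N\bar\nu/w$ such starts in the block, and in particular exchanges cannot accumulate. The values $\bar\nu$ sum to at most $2n$ over the blocks, which gives the term $4nN/w=8nN/\eta$.
\end{proof}

\section{Scheduling Using the Tracking Rules}\label{sec:dp}

\subsection{Implementing the Dynamic Program}
In the model of \cite{shao}, time consists of $T$ unit slots. A category is specified by an arrival slot, a demand and a parking time of at most $N$ slots. The numbers of vehicles in the categories are independent bounded random variables. In slot $s$, a feasible policy allocates energy to each category, at most one unit per vehicle. The total $\ell_s$ must lie in $[d^1_s,d^2_s]$, and every demand must be met by departure. We consider prices $c_s$ that are common to all categories, so that the cost is $\sum_sc_s\ell_s$. Let $J^*$ be the optimal expected cost, and put $\ell_0=0$.

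\begin{corollary}\label{cor:dp}
Suppose that $d^1_s$ and $d^2_s$ are integers, and let $\eps\in(0,1]$. For every feasible causal policy, there is a causal on/off policy with the following properties on every sample path.
\begin{enumerate}
\item It draws the energy $\ell_s$ in slot $s$, so it has the same cost. Its instantaneous load lies in $[d^1_s,d^2_s]$.
\item Every vehicle departs with an energy that differs from $p_j$ by less than $\eps p_j$.
\item It makes at most $\sum_s(\ell_s-\ell_{s-1})_++2T+2n+512n/\eps^2$ starts.
\end{enumerate}
The same holds with tolerance $\eta$ in place of $\eps p_j$ and $8nN/\eta$ in place of $512n/\eps^2$.
\end{corollary}
\begin{proof}
Run the given policy on its own nominal state, and split each allocation equally within its category. Following \cite{mcn}, place the shares of slot $s$ as consecutive half-open intervals in $[0,\ell_s)$. At offset $\theta\in[0,1)$ in the slot, let the reference serve the vehicles whose intervals meet $\theta+\mathbb Z$. Each vehicle receives its share. The load is first $\lceil\ell_s\rceil$ and then $\lfloor\ell_s\rfloor$, so it respects the integer bounds, and $V(L)\le\sum_s(\ell_s-\ell_{s-1})_++2T$. Now apply Theorem \ref{thm:main} or Theorem \ref{thm:window}.
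\end{proof}

\begin{remark}
The tolerance can be moved from the vehicles to the grid. Compute $y$ as before, and let vehicle $j$ follow $y_j$ until it is full or its remaining demand equals its remaining time. From then on, keep it off or on, respectively. Every demand is met exactly, with at most one more start per vehicle. The schedule of $j$ changes by $|Y_j(T)-p_j|$ in the $L^1$ norm. Under Theorem \ref{thm:main}, the load therefore changes by at most $\eps\sum_jp_j$ in that norm.
\end{remark}

An operator who wants few interruptions need not track a given policy, and could optimize under a switching budget directly. In the worst case, this does not improve on the trade-off of Theorem \ref{thm:window}.

\begin{theorem}\label{thm:dp}
For all integers $k\ge34$ and $\rho\ge1$, there is a feasible instance with $N=T=5k$, prices in $\{0,1\}$, $d^1\equiv0$ and $\E[n]=4\rho$ that has the following property. Let $1\le K\le N/170$. Every causal on/off policy that respects the grid bounds and has $\E[\st(y)]\le K\,\E[n]$ satisfies
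\[
\E\Big[\mathrm{cost}+\sum_j\big(p_j-Y_j(T)\big)_+\Big]\ \ge\ J^*+\frac N{15000\,K}\,\E[n].
\]
This holds even if the policy is randomized and knows the deadlines and the arrival distribution. For $K>4$, some policy with this budget makes the left side at most $J^*+\frac{8N}{K-4}\E[n]$.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

In particular, an exactly feasible and exactly optimal policy may need $\Omega(N)$ starts per vehicle. Some tolerance is therefore necessary for a bound that does not depend on the time resolution.

\subsection{Online Scheduling on Identical Machines}
\begin{corollary}\label{cor:machines}
Consider an online algorithm for $n$ jobs on $m$ identical unit-speed machines. Suppose that it uses piecewise constant rates, with processor sharing allowed, and that job sizes are known at release. For every $\eps\in(0,1)$, there is an online algorithm on $m$ machines of speed $1/(1-\eps)$ that completes every job no later, uses no processor sharing, and makes at most $n+512n/\eps^2$ preemptions.
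\end{corollary}
\begin{proof}
Regard a job as present until the given algorithm completes it. Apply Lemma \ref{lem:general} to the $0/1$ vectors with at most $m$ ones. The maximizer selects the first $m$ jobs of positive priority, or all of them if there are fewer. Each release, departure or update causes at most one start, so there are at most $2n+512n/\eps^2$ starts. When the given algorithm completes job $j$, we have $Y_j>(1-\eps)p_j$, so the faster machines have already completed it. Omitting service after completion creates no starts, and the first start of a job does not follow a preemption.
\end{proof}

Every guarantee for an objective that is nondecreasing in the completion times thus carries over at the higher speed. By Theorem \ref{thm:lower}, the order $\eps^{-2}$ is optimal already for $m=1$, among deterministic simulations that observe only the rates used so far.

\section{Conclusion}\label{sec:conc}
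We showed that, for equal chargers and a fixed energy tolerance, any causal policy can be carried out with a constant average number of starts per vehicle beyond those forced by its load. This number is of order $\eps^{-2}$ for deterministic tracking with relative tolerance $\eps$. With parking times at most $N$, a budget of $K$ extra starts per vehicle gives tolerance $O(N/K)$ once $K\ge3$, and the dynamic program admits no better order in the range of Theorem \ref{thm:dp}.

Our bounds are averages over the fleet, and an individual vehicle may be interrupted more often. The constants are large and have not been optimized, so they improve on one start per slot only when the slots are short. We have also not determined the optimal order when parking times are unbounded and relative accuracy is required only at known deadlines. There, Theorem \ref{thm:main} gives $O(\eps^{-2})$ and Theorem \ref{thm:dp} gives $\Omega(\eps^{-1})$.

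\appendix
\section{Proof of Theorem \ref{thm:dp}}\label{app}
\emph{The instance.} On $[0,2k)$, the price is $0$ and the upper grid bound is $\rho$. On $[2k,3k)$, the price is $1$ and the bound is $2\rho(k+1)$. On $[3k,5k)$, the price is $0$ and the bound is $2\rho$.

There are $2\rho$ \emph{base} vehicles with window $[0,5k)$ and demand $2k$. For each $i=0,\dots,k-1$, independently with probability $1/k$, \emph{batch} $i$ arrives. It consists of $2\rho$ vehicles with window $[2i,3k+i)$ and demand $k$. Let $Z$ be the number of batches that arrive. Then $n=2\rho(1+Z)$ and $\E[n]=4\rho$.

\emph{An optimal policy.} The total demand is $4\rho k+2\rho kZ$, and at most $6\rho k$ units of energy are free. On every sample path, cost plus undelivered energy is therefore at least $2\rho k(Z-1)_+$. We call the excess over this quantity the \emph{loss}.

The following policy is feasible and has loss zero. Serve the base vehicles at rate $1/2$ until the first batch arrives, or until time $2k$ if none does. In the latter case, finish them at rate $1$ on $[3k,4k)$. If the first batch is $i$, serve it at rate $1/2$ on $[2i,2k)$ and at rate $1$ on $[3k,3k+i)$. Serve the base vehicles at rate $1$ on $[3k+i,5k)$, and serve all later batches at rate $1$ on $[2k,3k)$. Hence $J^*=\E[2\rho k(Z-1)_+]$.

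The load of this policy is an integer, and $V(L)\le3\rho+2\rho(Z-1)_+\le2n$. Theorem \ref{thm:window} with $\eta=8N/(K-4)$ gives at most $Kn$ starts and a loss of at most $\eta n$. This proves the last assertion of the theorem.

\emph{The loss caused by one batch.} Take any policy as in the theorem and fix its internal randomness. Let $Y^0_j(t)$ and $s_j$ be the energy and the number of starts of base vehicle $j$ on the path with no batch. Suppose that batch $i$ is the only one to arrive. By causality, $Y_j(2i)=Y_j^0(2i)$.

After time $3k+i$, base vehicle $j$ can receive at most $2k-i$ units. To be fully charged, it needs $(i-Y^0_j(2i))_+$ units during $[2i,3k+i)$. The batch needs $2\rho k$ units during that period, and the free energy available in it is $\rho(2k-2i)+2\rho i=2\rho k$. Each further unit is either paid for or undelivered. Thus the loss is at least
\begin{equation}\label{eq:loss}
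\sum_j\big(i-Y_j^0(2i)\big)_+\ \ge\ \frac12\sum_j\big|i-Y_j^0(2i)\big|,
\end{equation}
where the sums run over the base vehicles. The inequality holds because the grid bound gives $\sum_j(i-Y^0_j(2i))\ge0$.

\emph{Few starts force an imbalance.} The function $\theta\mapsto\theta-Y^0_j(2\theta)$ is piecewise affine with slopes $\pm1$ and at most $\sigma_j=2s_j+1$ pieces. Extend each piece to a line and mark its zero. Then $|i-Y_j^0(2i)|$ is at least the distance from $i$ to the nearest mark. At most $\sigma_j(2z+1)$ integers lie within distance $z$ of the marks. Therefore
\begin{equation}\label{eq:h}
\sum_{i=0}^{k-1}\big|i-Y_j^0(2i)\big|\ge h(\sigma_j),\qquad
h(\sigma):=\int_0^\infty\big(k-\sigma(2z+1)\big)_+dz=\frac{(k-\sigma)_+^2}{4\sigma}.
\end{equation}
The integral form shows that $h$ is convex and nonincreasing.

\emph{Averaging.} No batch arrives with probability $(1-1/k)^k\ge1/4$. The budget thus gives $\E\sum_js_j\le16\rho K$, where the expectation is over the internal randomness. The average of $\E[\sigma_j]$ over the $2\rho$ base vehicles is at most $16K+1\le17K\le k/2$. Batch $i$ arrives alone with probability $\frac1k(1-1/k)^{k-1}\ge1/(ek)$, and the loss is nonnegative on all other paths. By \eqref{eq:loss}, \eqref{eq:h} and Jensen's inequality, the expected loss is at least
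\[
\frac1{2ek}\sum_j\E[h(\sigma_j)]\ge\frac{\rho}{ek}\,h(17K)\ge\frac{\rho k}{272\,eK}=\frac{N\,\E[n]}{5440\,eK}\ge\frac{N\,\E[n]}{15000\,K}.
\]
This completes the proof. \qed

\end{document}
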